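# A short proof of the nearest neighbor error bound in sequential experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main guarantee of Dwivedi, Tian, Tomkins, Klasnja, Murphy and Shah: a non-asymptotic error bound for the nearest neighbor estimate of a counterfactual mean, valid for each unit and time under policies that adapt to the pooled data of all units. Their proof controls four random counts and combines them with stopping times, Azuma's inequality and Bernstein's inequality. We give a proof that controls none of these counts. We write each comparison of an average with a threshold as the sign of a sum, and apply one elementary exponential moment inequality twice, first across time and then across units. This recovers the theorem with its stated constants, and slightly strengthens it.

## 1. Introduction

Experiments in mobile health and online education often use algorithms that learn while the study runs. Analysis after such a study is delicate, because the noise in one unit's outcome can change the later treatments of every unit.

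Concretely, consider $N$ units, $T$ time points and a finite set $\mathcal A$ of treatments. Unit $j$ receives treatment $A_{j,s}$ at time $s$. Its potential and observed outcomes are

$$
Y^{(a)}_{j,s}=\theta^{(a)}_{j,s}+\varepsilon^{(a)}_{j,s}\quad (a\in\mathcal A)
\qquad\text{and}\qquad
Y_{j,s}=Y_{j,s}^{(A_{j,s})}.
$$

Dwivedi et al. [2, Thm. 3.1] bound the error of a nearest neighbor estimate of a single mean $\theta^{(a)}_{i,t}$. They assume a latent factor model, and allow any adaptive policy that keeps exploring.

For entries missing completely at random, nearest neighbors had been analyzed by Li et al. [7]. To our knowledge, the argument of [2] is the only proof of the bound for adaptive policies. Its stopping time construction reappears in the later analysis of two-sided nearest neighbors by Sadhukhan, Paul and Dwivedi [8]. Much of its length comes from the random number of terms in the averages that the algorithm computes. The usual remedies, reviewed by Garivier [5], are to take a union bound over this number, to bound it from below, or to use peeling or mixtures. The proof in [2] uses the first two.

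**Our contributions.** We show that the number of terms never has to be estimated. Each potential term is present with a probability that is bounded below, and this can be used directly inside an exponential moment. The proof consists of a three-line lemma and two applications of it. It yields Thm. 3.1, which implies the theorem of [2] with its unspecified universal constant equal to $1$ (Cor. 3.2). The non-linear version of that theorem follows as well (Thm. 4.1).

We borrow several ideas. From [2] we keep the sandwich of the estimated neighbors between two latent neighborhoods, and the Cauchy–Schwarz bound on the bias. Clearing the denominator of a random ratio is a classical device, associated with Fieller [3]. Our lemma starts from the standard moment estimate behind Bernstein-type inequalities; see Freedman [4]. Exponential moments of predictably selected sums are also standard in the bandit literature [1, 6].

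**Organization.** Sec. 2 gives the model and the estimate. Sec. 3 states the results and outlines the proof. Sec. 4 contains two extensions, and Sec. 5 concludes. Complete proofs are in the appendix. The main theorem needs only App. A, which relies on no cited result.

**Notation.** We write $[k]=\{1,\dots,k\}$ and use bold letters for sets. The target $(i,t,a)$ is fixed throughout. We drop the superscript $(a)$ from means, factors and noise, and put $\xi_{j,s}=\mathbf 1(A_{j,s}=a)$.

## 2. Problem set-up and algorithm

The assumptions and the algorithm are those of [2, Sec. 2].

### 2.1. Sequential policy

Let $\mathcal F_s$ be generated by the treatments and observed outcomes of all units up to time $s$.

**Assumption 1** (Sequential policy). At time $s$, the treatments $A_{j,s}$, $j\in[N]$, are drawn independently from $\mathcal F_{s-1}$-measurable distributions $\pi_{s,j}$. There are constants $\underline\pi_1\ge\dots\ge\underline\pi_T>0$ with $\pi_{s,j}(a)\ge\underline\pi_s$ for all $j$ and $s$.

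**Assumption 2** (Bounded noise). Each $\varepsilon_{j,s}$ has mean zero and variance $\sigma^2$, and $|\varepsilon_{j,s}|\le c_\varepsilon$.

### 2.2. Factor model and data generating mechanism

**Assumption 3** (Latent factorization). We have $\theta_{j,s}=\langle u_j,v_s\rangle$. The unit factors $u_j\in\mathbb R^d$ are i.i.d. with $\|u_j\|_2\le c_u$. The time factors $v_s\in\mathbb R^d$ are i.i.d. with $\|v_s\|_2\le c_v$ and $\Sigma=\mathbb E[v_sv_s^\top]\succeq\lambda I_d$, where $\lambda>0$.

**Assumption 4** (Exogeneity). The factors of the individual units, the factors of the individual time points, the noise at the individual pairs $(j,s)$, and the randomizations used to draw the treatments are mutually independent. This includes the factors and noise under the other treatments.

From now on, $\mathbb P$ and $\mathbb E$ are conditional on $(u_i,v_t)$. Let $\mathcal G_s$ be generated by $\mathcal F_s$ and all the unit factors. The assumptions give the following property.

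> **(P)** Given $\mathcal G_{s-1}$, the variables $v_s$, $\varepsilon_{1,s},\dots,\varepsilon_{N,s}$, $\xi_{1,s},\dots,\xi_{N,s}$ are independent. Each $\xi_{j,s}$ has mean at least $\underline\pi_s$. The noise has its original law, and so does $v_s$ if $s\ne t$.

For $j\neq i$, define

$$
\Delta_j=(u_j-u_i)^\top\Sigma\,(u_j-u_i)
\qquad\text{and}\qquad
\Phi(z)=\mathbb P(\Delta_j\le z).
$$

These latent distances are i.i.d. under $\mathbb P$.

### 2.3. Algorithm

For a threshold $\eta$, the estimated distances, the available neighbors and the estimate are

$$
\rho_j=\frac{\sum_{s=1}^T\xi_{i,s}\xi_{j,s}(Y_{i,s}-Y_{j,s})^2}{\sum_{s=1}^T\xi_{i,s}\xi_{j,s}},
\qquad
\mathbf N=\{j\ne i:\rho_j\le\eta,\ \xi_{j,t}=1\},
\qquad
\widehat\theta_{i,t}=\frac1{|\mathbf N|}\sum_{j\in\mathbf N}Y_{j,t}.
$$

In $\rho_j$ we read $0/0$ as $0$; Sec. 4.2 covers every other convention. Our guarantees include the assertion that $\mathbf N$ is non-empty.

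## 3. Main results

We state the guarantee in Sec. 3.1, compare the two proofs in Sec. 3.2, and outline ours in Sec. 3.3.

### 3.1. Non-asymptotic guarantee at the unit×time level

For $\delta\in(0,1)$, put $p=\underline\pi_T$, $q=\underline\pi_t$, $D=c_uc_v+c_\varepsilon$, $L=\log(4NT/\delta)$ and $\ell=\log(4/\delta)$. As in [2], let

$$
e_\delta=\frac{4D^2\sqrt{2L}}{p\sqrt T},
\qquad
\eta'=\eta-2\sigma^2-e_\delta,
\qquad
\widetilde{\mathbb B}=\frac{c_v^2}{\lambda}\,(\eta-2\sigma^2+e_\delta).
$$

The effective number of neighbors and the cost of adaptivity are measured by

$$
m=q\,\Phi(\eta')(N-1)
\qquad\text{and}\qquad
r=\frac1q\left(\frac{\Phi(\eta'+2e_\delta)}{\Phi(\eta')}-1\right).
$$

**Theorem 3.1** (Non-asymptotic error bound). *Let Assumptions 1–4 hold, and fix $\delta\in(0,1)$ and $\eta$ with $m>0$. Conditional on $(u_i,v_t)$, with probability at least $1-\delta-\exp(-m)$, the set $\mathbf N$ is non-empty and*

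$$
|\widehat\theta_{i,t}-\theta_{i,t}|\le\sqrt{\widetilde{\mathbb B}}+x,
\qquad\text{where}\qquad
x=3\left(\sigma\sqrt{\frac\ell m}+\frac{c_\varepsilon\ell}{m}+\sigma r\right).
\tag{1}
$$

Squaring (1) gives the main theorem of [2], which we state in our notation.

**Corollary 3.2** (Thm. 3.1 of [2]). *Let Assumptions 1–4 hold, with $p\ge\sqrt{8\log(2/\delta)/T}$ and $m\ge1$. Conditional on $(u_i,v_t)$, with probability at least $1-\delta-2\exp(-m/16)$,*

$$
(\widehat\theta_{i,t}-\theta_{i,t})^2\le2(\widetilde{\mathbb B}+\widetilde{\mathbb V}),
$$

*where, with the universal constant $C=1$,*

$$
\widetilde{\mathbb V}
=\frac{24\sigma^2\log(8/\delta)}{m}\max\left\{1,\frac{4c_\varepsilon^2\log(8/\delta)}{3\sigma^2q\,\Phi(\eta')N}\right\}
+72c_\varepsilon^2\max\left\{r^2,\frac{C\log^2(8/\delta)}{m^2}\right\}.
$$

### 3.2. Discussion of Thm. 3.1

The table lists the probabilistic estimates in [2, App. A] and what replaces them.

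| Quantity | Treatment in [2] | Treatment here |
|---|---|---|
| Estimated distances | Stopping times, Azuma's inequality, union bound over sample sizes | Lem. A.1 |
| Number of common treatment times | Binomial lower tail | Not needed |
| Size of the inner neighborhood | Binomial lower tail | Not needed |
| Number of treated inner neighbors | Binomial lower tail | Not needed |
| Number of units between the two neighborhoods | Binomial upper tail, in two regimes | Not needed |
| Averaged noise | Bernstein's inequality and a separately bounded remainder | Lem. A.1 |

The shorter argument also gives a little more. The adaptivity term is proportional to $\sigma$ rather than $c_\varepsilon$. The term $2\exp(-m/16)$ improves to $\exp(-m)$, and the condition $p\ge\sqrt{8\log(2/\delta)/T}$ is not needed.

### 3.3. Proof sketch

An average of numbers $z_k$ exceeds a level $y$ exactly when $\sum_k(z_k-y)>0$. If $y$ is above the mean, each term of this sum has negative drift. After scaling, each term that is present shrinks the exponential moment of the sum, and each absent term leaves it unchanged. Thus the least favorable policy is the one that samples as rarely as it may. Lem. A.1 quantifies this.

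**Controlling the bias across time.** Whether $\rho_j\le\eta$ is decided by the sign of a sum over time. Applying the lemma at each time shows that this sign is correct whenever $\Delta_j+2\sigma^2$ is at least $e_\delta$ away from $\eta$.

**Controlling the noise across units.** Whether the averaged noise exceeds $x$ is decided by the sign of a sum over $\mathbf N$. We charge each unit that the first step left undecided the absolute value of its noise. This bounds the sum by one that involves no data after time $t$. Applying the lemma to the remaining terms bounds its conditional exponential moment by a product of i.i.d. factors, whose expectation is explicit.

## 4. Extensions

### 4.1. Non-linear latent factor model

**Assumption 5** (Non-linear factorization). We have $\theta_{j,s}=f(u_j,v_s)$, where $|f|\le G_1$ and $f$ is $G_2$-Lipschitz in its second argument for $\|\cdot\|_\infty$. The unit factors are i.i.d. The time factors are i.i.d. with a law $P_v$ on $[0,1]^d$ whose density is at least $c_{\mathcal P}>0$.

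In this model, set $D=G_1+c_\varepsilon$ and $\Delta_j=\int(f(u_j,v)-f(u_i,v))^2\,dP_v(v)$. To match [2], define $\eta'$, $m$ and $r$ with $e'_\delta=4e_\delta$ in place of $e_\delta$.

**Theorem 4.1** (Error bound under a non-linear factor model). *Replace Assumption 3 by Assumption 5, and suppose that $\eta-2\sigma^2+e'_\delta\le4c_{\mathcal P}G_2^2$. Then Thm. 3.1 and Cor. 3.2 hold with*

$$
\widetilde{\mathbb B}=16\,G_2^{\frac{2d}{d+2}}\left(\frac{\eta-2\sigma^2+e'_\delta}{c_{\mathcal P}}\right)^{\frac2{d+2}}.
$$

This recovers [2, Thm. 4.1], which assumes $\eta-2\sigma^2+e'_\delta\to0$ and has an unspecified constant in place of $16$. The proof is in App. B.

### 4.2. Units with no common treatment time

The distance in [2] is left undefined when $i$ and $j$ never receive $a$ together. Under the exploration condition assumed there, its value in that case is immaterial.

**Proposition 4.2** (Other conventions). *If $p\ge\sqrt{8\log(2/\delta)/T}$, then Thm. 3.1 and Cor. 3.2 hold whichever value in $[0,\infty]$ is given to $0/0$ in $\rho_j$.*

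The proof is in App. C.

## 5. Conclusion

The unit×time guarantee for nearest neighbors follows from one exponential moment inequality once the random denominators are cleared. The policy enters only through property (P). We have not revisited the central limit theorems of [2]. It would be interesting to see whether the same device shortens the analysis of two-sided estimates [8].

## Appendix A. Proof of Thm. 3.1: Non-asymptotic error bound

**Lemma A.1** (A randomly included term). *Let $X$ be a bounded random variable with $X-\mathbb EX\le1$ and $\mathbb EX+\operatorname{Var}X\le-g$, where $0\le g\le\frac34$. Let $\xi\in\{0,1\}$ be independent of $X$, with $\mathbb E\xi\ge w$. Then*

$$
\mathbb E\exp(\xi X)\le1-\tfrac23wg .
$$

*Proof.* Since $\exp(y)\le1+y+y^2$ for $y\le1$,

$$
\mathbb E\exp(X)\le\exp(\mathbb EX)(1+\operatorname{Var}X)\le\exp(-g)\le1-\tfrac23g.
$$

The last inequality holds at $g=0$ and $g=\frac34$, and hence in between by convexity. Now use $\mathbb E\exp(\xi X)=1-\mathbb E\xi\cdot(1-\mathbb E\exp(X))$. ∎

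Call a unit $j\ne i$ *near* if $\Delta_j\le\eta'$, *far* if $\Delta_j>\eta'+2e_\delta$, and *borderline* otherwise. These labels are $\mathcal G_0$-measurable. Define the event

$$
\mathcal E=\{\rho_j\le\eta\text{ for all near }j,\ \text{ and }\ \rho_j>\eta\text{ for all far }j\}.
$$

**Step (I): Across time.** We show that $\mathbb P(\mathcal E^c)\le\delta/2$.

Both $\rho_j$ and $\Delta_j+2\sigma^2$ are at most $4D^2$. So if $\eta\ge4D^2$, no unit is far and $\mathcal E$ holds surely. Assume then that $\eta<4D^2$. Since $m>0$ forces $\eta'\ge0$, we have $e_\delta\le\eta$. Hence $h=e_\delta/(4D^2)$ satisfies $h<1$, and

$$
\frac LT=\frac{p^2h^2}2<\frac12 .
\tag{2}
$$

In particular $T>2L>2$, so $T\ge3$.

Condition on $\mathcal G_0$ and fix a near or far unit $j$. Put

$$
X_s=\pm\frac{h}{4D^2}\Big(\big(Y^{(a)}_{i,s}-Y^{(a)}_{j,s}\big)^2-\eta\Big)
\qquad\text{and}\qquad
R_j=\sum_{s=1}^T\xi_{i,s}\xi_{j,s}X_s,
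$$

with the plus sign if $j$ is near and the minus sign if $j$ is far. If $j$ violates its condition in $\mathcal E$, then $R_j\ge0$.

Each $X_s$ lies in an interval of length $h$ that contains $0$. For $s\ne t$, property (P) shows that, given $\mathcal G_{s-1}$, the squared difference has mean $\Delta_j+2\sigma^2$. This is at most $\eta-e_\delta$ for near $j$, and exceeds $\eta+e_\delta$ for far $j$. So $X_s$ has conditional mean at most $-h^2$ and conditional variance at most $h^2/4$. Lem. A.1, with $g=3h^2/4$ and $w=p^2$, gives

$$
\mathbb E\big[\exp(\xi_{i,s}\xi_{j,s}X_s)\mid\mathcal G_{s-1}\big]\le1-\frac{p^2h^2}{2}=1-\frac LT
\qquad(s\ne t).
$$

At $s=t$, where $v_t$ is fixed, we simply use $\exp(\xi_{i,t}\xi_{j,t}X_t)\le3\le6(1-L/T)$, which follows from $X_t\le 1$ and (2). The $s$-th term of $R_j$ is $\mathcal G_s$-measurable, so Markov's inequality and successive conditioning yield

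$$
\mathbb P(R_j\ge0\mid\mathcal G_0)\le\mathbb E[\exp(R_j)\mid\mathcal G_0]\le6\Big(1-\frac LT\Big)^T\le\frac{6\delta}{4NT}\le\frac\delta{2N}.
$$

A union bound over $j$ proves the claim.

**Step (II): Across units.** Let $\bar\varepsilon$ be the average of $\varepsilon_{j,t}$ over $j\in\mathbf N$. Let $\mathcal B$ be the event that $\mathbf N$ is empty or $|\bar\varepsilon|>x$. We show that $\mathbb P(\mathcal E\cap\mathcal B)\le\max\{\delta/2,\exp(-m)\}$.

If $x\ge c_\varepsilon$, then $\mathcal E\cap\mathcal B$ requires that no near unit receive $a$ at time $t$. By (P), this has probability at most

$$
\mathbb E\prod_{j\ne i}\big(1-q\,\mathbf 1(j\text{ near})\big)=(1-q\Phi(\eta'))^{N-1}\le\exp(-m).
$$

Now let $x<c_\varepsilon$. On $\mathcal B$, we have $\sum_{j\in\mathbf N}(\omega\varepsilon_{j,t}-x)\ge0$ for some $\omega\in\{-1,1\}$. On $\mathcal E$, the set $\mathbf N$ consists of all near units with $\xi_{j,t}=1$ and some borderline units. Therefore, on $\mathcal E\cap\mathcal B$, one of the two sums

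$$
S_\omega=\sum_{j\text{ near}}\xi_{j,t}(\omega\varepsilon_{j,t}-x)+\sum_{j\text{ borderline}}|\varepsilon_{j,t}|
$$

is non-negative. It suffices to prove that $\mathbb P(S_\omega\ge0)\le\delta/4$ for each $\omega$.

Put $\tau=(2c_\varepsilon+\sigma\sqrt{m/\ell})^{-1}$ and $g=\tau x-\tau^2\sigma^2$. Then $g\le\tau c_\varepsilon\le\frac12$. Since $\tau\sigma^2\le\sigma\sqrt{\ell/m}$, the definition of $x$ gives

$$
\frac23g\ \ge\ \tau\left(\sigma\sqrt{\frac\ell m}+\frac{2c_\varepsilon\ell}m+2\sigma r\right)=\frac\ell m+2\tau\sigma r .
\tag{3}
$$

Given $\mathcal G_{t-1}$, the terms of $S_\omega$ are independent by (P). For a near unit, apply Lem. A.1 to $X=\tau(\omega\varepsilon_{j,t}-x)$, with this $g$ and $w=q$. For a borderline unit, $\mathbb E\exp(\tau|\varepsilon_{j,t}|)\le1+2\tau\sigma$, because $\exp(y)\le1+2y$ on $[0,1]$ and $\mathbb E|\varepsilon_{j,t}|\le\sigma$. Thus

$$
\mathbb E[\exp(\tau S_\omega)\mid\mathcal G_{t-1}]
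\le\prod_{j\ne i}\Big(1-\tfrac23qg\,\mathbf 1(j\text{ near})+2\tau\sigma\,\mathbf 1(j\text{ borderline})\Big).
$$

The policy has disappeared from the right side, whose factors are positive and i.i.d. A unit is near with probability $\Phi(\eta')$ and borderline with probability $qr\,\Phi(\eta')$. By Markov's inequality and (3),

$$
\mathbb P(S_\omega\ge0)\le\Big(1-q\Phi(\eta')\big(\tfrac23g-2\tau\sigma r\big)\Big)^{N-1}
\le\exp\Big(-m\big(\tfrac23g-2\tau\sigma r\big)\Big)\le\exp(-\ell)=\frac\delta4 .
$$

**Step (III): Combining the two steps.** The event $\mathcal E\setminus\mathcal B$ has probability at least $1-\delta-\exp(-m)$. On it, $\mathbf N$ is non-empty, $|\bar\varepsilon|\le x$, and no $j\in\mathbf N$ is far. So every $j\in\mathbf N$ satisfies

$$
(\theta_{j,t}-\theta_{i,t})^2\le c_v^2\|u_j-u_i\|_2^2\le\frac{c_v^2}\lambda\Delta_j\le\frac{c_v^2}{\lambda}(\eta'+2e_\delta)=\widetilde{\mathbb B}.
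\tag{4}
$$

Averaging $Y_{j,t}-\theta_{i,t}=(\theta_{j,t}-\theta_{i,t})+\varepsilon_{j,t}$ over $\mathbf N$ proves (1). ∎

**Proof of Cor. 3.2.** By (1), the squared error is at most $2(\widetilde{\mathbb B}+x^2)$. Since $\sigma\le c_\varepsilon$ and $\ell\le\log(8/\delta)$,

$$
x^2\le\frac{18\sigma^2\ell}m+18c_\varepsilon^2\Big(\frac\ell m+r\Big)^2
\le\frac{18\sigma^2\ell}m+72c_\varepsilon^2\max\Big\{r^2,\frac{\ell^2}{m^2}\Big\}\le\widetilde{\mathbb V}.
$$

Finally, $\exp(-m)\le2\exp(-m/16)$. ∎

## Appendix B. Proof of Thm. 4.1: Error bound under a non-linear factor model

Label the units using $e'_\delta$, and keep $h=e_\delta/(4D^2)$. Outcomes are still bounded by $D$, the squared differences still have mean $\Delta_j+2\sigma^2$, and $e'_\delta\ge e_\delta$. Steps (I) and (II) therefore apply unchanged, and only (4) must be replaced.

Let $j$ not be far, so that $\Delta_j\le\eta-2\sigma^2+e'_\delta\le4c_{\mathcal P}G_2^2$. The function $\psi=f(u_j,\cdot)-f(u_i,\cdot)$ is $2G_2$-Lipschitz. Put $M=|\psi(v_t)|=|\theta_{j,t}-\theta_{i,t}|$ and $b=\min\{1,M/(4G_2)\}$. Choose an axis-parallel cube of side $b$ inside $[0,1]^d$ that contains $v_t$. On this cube $|\psi|\ge M/2$, so

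$$
\Delta_j\ge c_{\mathcal P}\,b^dM^2/4 .
$$

If $M>4G_2$, this contradicts $\Delta_j\le4c_{\mathcal P}G_2^2$. Hence $b=M/(4G_2)$ and $M^{d+2}\le4^{d+1}G_2^d\Delta_j/c_{\mathcal P}$. Raising to the power $2/(d+2)$ gives $M^2\le\widetilde{\mathbb B}$. ∎

## Appendix C. Proof of Prop. 4.2: Other conventions

Suppose first that $\eta<4D^2$. A unit with no common treatment time has $R_j=0$, which Step (I) already counts as a failure when $j$ is near or far. Nothing was assumed about which borderline units are selected. So App. A applies under any convention.

Now let $\eta\ge4D^2$. Since $c_\varepsilon\le D$ and $\lambda\le c_v^2$, every $j\in\mathbf N$ satisfies

$$
(Y_{j,t}-\theta_{i,t})^2\le(2D-c_\varepsilon)^2\le4D^2-3c_\varepsilon^2\le\eta-2\sigma^2\le\widetilde{\mathbb B}.
$$

Thus (1) holds as soon as $\mathbf N$ is non-empty.

Without changing the law of the experiment, realize the draws as $\xi_{j,s}=\mathbf 1(W_{j,s}\le\pi_{s,j}(a))$, with independent $W_{j,s}$ uniform on $[0,1]$. Let $J$ be the first $j\ne i$ with $W_{j,t}\le q$. If $J$ exists and $\max\{W_{i,s},W_{J,s}\}\le p$ for some $s\ne t$, then $\xi_{J,t}=1$ and $\rho_J\le4D^2\le\eta$, so $J\in\mathbf N$. Since $J$ depends only on the uniforms at time $t$,

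$$
\mathbb P(\mathbf N=\emptyset)\le(1-q)^{N-1}+(1-p^2)^{T-1}\le\exp(-m)+\exp(1-p^2T)\le\exp(-m)+\delta .
$$

The last step uses $p^2T\ge8\log(2/\delta)$. ∎

## References

[1] R. Combes, A. Proutiere, D. Yun, J. Ok and Y. Yi (2013). Optimal rate sampling in 802.11 systems. arXiv:1307.7309.

[2] R. Dwivedi, K. Tian, S. Tomkins, P. Klasnja, S. Murphy and D. Shah (2022). Counterfactual inference in sequential experiments. arXiv:2202.06891. Numbering follows the revised version.

[3] E. C. Fieller (1932). The distribution of the index in a normal bivariate population. *Biometrika* **24**, 428–440.

[4] D. A. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

[5] A. Garivier (2013). Informational confidence bounds for self-normalized averages and applications. arXiv:1309.3376.

[6] A. Garivier and E. Moulines (2008). On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415.

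[7] Y. Li, D. Shah, D. Song and C. L. Yu (2019). Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Trans. Inform. Theory* **66**, 1760–1784.

[8] T. Sadhukhan, M. Paul and R. Dwivedi (2024). Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.
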